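# A Phase Transition in Over-the-Air Federated Meta-Learning with Many Antennas and Unknown Gaussian Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-the-air federated meta-learning aggregates uncoded first-order information without estimating the channels. We determine how much can be gained by allowing Hessians, pilots, coding and noiseless feedback. We consider $N$ clients with fixed average power and a smooth $d$-dimensional meta-objective satisfying a secant condition. The server has $M$ antennas, and the fading is Gaussian with nonzero mean and coherence length $B$. Let $N\to\infty$ with $1\ll B\ll N/\log^2N$, $B/2\le M=O(B)$ and $B\log N\ll d\le N^{O(1)}$. For fixed $\tau>0$, the minimax squared error after $\tau N/(B\log N)$ rounds is asymptotic to the error of uncoded averaging multiplied by

$$\Psi(\tau)=\min_{0\le u\le1/2}\frac{e^{-\tau u(1-u)}}{1-u}.$$

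This factor equals one up to $\tau=1$, decreases afterwards, and is asymptotic to $2e^{-\tau/4}$. A Hessian-free algorithm attains it by superposing a digital layer on the analog one. The lower bound also holds for a single antenna. There we show that the exponent $1/4$ is exact for isotropic quadratic objectives, when $B$ and $\tau$ are $N^{o(1)}$ and $\tau\gg\log(B\log N)$.

## Introduction

Personalized federated learning (FL) can be posed as the search for an initialization that each client fine-tunes on its own data. This is the objective of model-agnostic meta-learning (MAML) (Finn, Abbeel, and Levine 2017). To optimize it over a wireless uplink, Li, Chen, and Yang (n.d.) make two simplifications. They drop the Hessian from the meta-gradient, and they aggregate by uncoded over-the-air (OTA) transmission, treating fading as noise as in (Sery and Cohen 2020). Their experiments show little loss against second-order and digital alternatives. Their theorem bounds the error of this one algorithm, so it leaves open whether the simplifications have a price.

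Existing lower bounds do not answer this question. Uncoded transmission is optimal for certain Gaussian problems without fading (Nazer and Gastpar 2007; Gastpar 2008). The limits of OTA estimation (Lee, Barnes, and Özgür 2021) and OTA optimization (Jha, Mayekar, and Tyagi 2021; Jha 2023) concern known channels and rest on sampling noise. Recent work on unknown or heterogeneous fading analyzes particular schemes (Dahl, Chen, and Larsson 2026; Wen et al. 2026; Karbalayghareh, Love, and Brinton 2026). When each client knows its loss exactly, the channel is the only source of error, and the channel can itself be learned. Learning it consumes symbols, and the estimate expires with the coherence block.

In this paper, we solve this trade-off asymptotically for Gaussian block fading, large models and meta-objectives satisfying a secant condition, when the antenna count is of the order of the coherence length and at least half of it. We obtain the minimax error with its exact constant, on both sides of a phase transition at $N/(B\log N)$ rounds. Beyond the transition, an optimal system learns the channels of a few clients per block and decodes their quantized meta-gradients. In the same symbols, all clients aggregate their quantization residuals in analog form. For a single antenna we obtain the same lower bound, and the exact exponent in a more restricted setting.

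Several ingredients are known. The count $m(B-m)$ of signal dimensions for $m$ unknown channels is due to Zheng and Tse (2002). Analog transmission of quantization residuals appears in (Mittal and Phamdo 2002). We also use finite-difference meta-gradients (Fallah, Mokhtari, and Ozdaglar 2020), anchor gradients (Johnson and Zhang 2013) and truncated channel inversion (Zhu, Wang, and Huang 2020).

The main new work is the matching converse. It builds on dependence balance (Hekstra and Willems 1989; Gohari and Kramer 2020), the I-MMSE and single-crossing properties (Guo, Shamai, and Verdú 2005; Guo et al. 2011), and leverage scores under uniform sampling (Cohen et al. 2015). We prove an inequality that separates what a protocol learns about individual clients from the dependence it creates among them. We then show that the two compete for the same $B$ dimensions.

## System model

There are $N$ clients, and client $n$ holds a loss $f_n:\mathbb R^d\to\mathbb R$. For an inner stepsize $\alpha\ge0$, the server seeks the minimizer $w^*$ of

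$$F(w)=\frac1N\sum_{n=1}^NF_n(w),\qquad F_n(w)=f_n(w-\alpha\nabla f_n(w)).\tag{1}$$

A round consists of $d$ uplink symbols, and $T$ rounds are available. The symbols are divided into coherence blocks of length $B$, where $B$ divides $d$. At symbol $j$, client $n$ sends $x_{n,j}\in\mathbb R$, and the $M$ antennas receive

$$y_j=\sum_{n=1}^Nh_nx_{n,j}+\xi_j\in\mathbb R^M.\tag{2}$$

The entries of the $h_n$ are i.i.d. $\mathcal N(\mu_h,\sigma_h^2)$, with $\mu_h,\sigma_h>0$. They are redrawn independently in each block, and no party is told their values. The noise entries are i.i.d. $\mathcal N(0,\sigma_g^2)$, with $\sigma_g>0$. Put $K=\mu_h^2/\sigma_h^2$. After rescaling, we take $\sigma_h=\sigma_g=1$ and $\mu_h=\sqrt K$.

A *protocol* may choose $x_{n,j}$ as any measurable function of $f_n$, shared randomness and $y_1,\dots,y_{j-1}$. Its output $\hat w$ is a function of the received signals and the shared randomness. Whatever the losses, it must obey

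$$\frac1{NdT}\sum_{n,j}\mathbb E[x_{n,j}^2]\le P.\tag{3}$$

Local computation and the downlink are thus unrestricted. Logarithms are natural, and time is measured by

$$\tau=\frac{TB\log N}{N}.\tag{4}$$

## Model training procedure

The procedure has a pilot fraction $u\in[0,1/2]$ and a small parameter $\delta>0$. It uses the constants $L,L_2,\lambda,R,\sigma$ of Assumptions 1–3 below. Set $G=\sigma+2LR+1$, $\beta=2\delta\lambda/L^2$ and $T_1=\lfloor\delta T\rfloor$. Let $\mathrm{Proj}$ denote projection onto the ball of radius $R$.

**1) Local Meta-Gradient:** Client $n$ computes $p=\nabla f_n(w-\alpha\nabla f_n(w))$ and

$$g_n(w)=p-\alpha\,\frac{\nabla f_n(w+\gamma p)-\nabla f_n(w)}{\gamma},\qquad \gamma=\frac{e^{-\tau}N^{-2}}{1+\alpha L_2\|p\|^2}.\tag{5}$$

This takes three gradient evaluations. Taylor's theorem gives $\|g_n(w)-\nabla F_n(w)\|\le e^{-\tau}N^{-2}$. The client clips $g_n$ to norm $G$, which has no effect under our assumptions.

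**2) Analog Aggregation:** To average vectors $v_n$ of norm at most $2G$, the clients send $\sqrt{dP}\,v_n/(2G)$ entry by entry. The server averages its antennas and rescales. This *analog round* gives an unbiased estimate of $\frac1N\sum_nv_n$, with mean squared error

$$\frac{\sum_n\|v_n\|^2+4G^2/P}{KMN^2}.\tag{6}$$

Training begins with $T_1$ gradient steps of this kind, which produce an anchor $\bar w$.

**3) Hybrid Aggregation:** The next $T-2T_1$ rounds estimate $\frac1N\sum_ng_n(\bar w)$. Put $\eta=(1-4\delta)\tau u(1-u)$. Each client rounds $\|g_n(\bar w)\|$ up to a multiple of $1/N$. It then quantizes $g_n(\bar w)$ with a minimal $e^{-\eta/2}$-covering of the unit ball, scaled by the rounded norm. This gives

$$g_n(\bar w)=q_n+r_n,\qquad\|r_n\|\le e^{-\eta/2}\big(\|g_n(\bar w)\|+1/N\big).\tag{7}$$

In each block, $m=\lfloor uB\rfloor$ clients are scheduled in round-robin order. Each sends one pilot of energy $NP$, with all other clients silent. The remaining $B-m$ symbols carry the sum of two layers.

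- *Digital layer.* The scheduled clients send their descriptions of $q_n$, using multiples of $\log^3N/\sqrt M$ in $[0,\sqrt{NP/(4m)}]$.
- *Analog layer.* All clients cycle through the entries of $\kappa Ur_n$. Here $U$ is a shared uniformly random rotation and $\kappa^2=d\log N/N$.

The server rotates its antenna space so that the first coordinate has mean gain $\sqrt{KM}$ and the others have mean zero. It decodes the digital layer from the last $M-1$ coordinates by zero forcing. If their estimated channel matrix is ill conditioned, it has the block repeated. It then cancels the digital layer from the first coordinate and averages what remains, to estimate $\frac1N\sum_nr_n$. Adding $\frac1N\sum_nq_n$ and clipping to norm $G$ gives $\hat g$. When $u=0$, we take $q_n=0$ and use only the analog layer.

**4) Global Model Update:** The last $T_1$ rounds correct $\hat g$ by differences of meta-gradients. These are small, so fading barely affects them.

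**Algorithm 1: Hessian-free federated meta-learning with hybrid OTA aggregation**

```
w = 0
repeat T1 times:
    w = Proj(w − β · analog average of g_n(w))
w̄ = w
ĝ = hybrid average of g_n(w̄), using T − 2·T1 rounds
repeat T1 times:
    w = Proj(w − β · (ĝ + analog average of [g_n(w) − g_n(w̄)]))
return w
```

## Convergence analysis

We make the following assumptions.

**Assumption 1.** *Each $\nabla^2f_n$ is $L_2$-Lipschitz, and each $\nabla F_n$ is $L$-Lipschitz.*

**Assumption 2.** *There is a point $w^*$ with $\|w^*\|\le R$ and $\nabla F(w^*)=0$ such that, for all $w$,*

$$\langle\nabla F(w),w-w^*\rangle\ge\lambda\|w-w^*\|^2,\qquad 0<\lambda\le L.$$

**Assumption 3.** *For every $n$, $\|\nabla F_n(w^*)\|\le\sigma$.*

Assumption 2 follows from strong convexity of $F$ when its minimizer lies in the ball, but it also permits non-convex objectives.

**Assumption 4.** *The constants $\alpha,L_2\ge0$ and $K,P,L,\lambda,R,\sigma>0$ are fixed. As $N\to\infty$,*

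$$B\to\infty,\quad B=o(N/\log^2N),\quad M=O(B),\quad B\log N=o(d),\quad d\le N^{O(1)},$$

*and $\tau$ is bounded away from zero with $\tau=o(d)$.*

In particular, $T/\log N\to\infty$. Define

$$\mathcal R=\inf_{\text{protocols}}\ \sup_{f_1,\dots,f_N}\mathbb E\|\hat w-w^*\|^2,\qquad\mathcal R_0=\frac{\sigma^2}{\lambda^2KMNT},\tag{8}$$

where the supremum is over losses satisfying Assumptions 1–3. We call $\mathcal R_0$ the *uncoded benchmark*. By (6), it is the leading error from averaging $T$ analog rounds on vectors of norm $\sigma$, converted from gradient error to model error.

**Theorem 1 (lower bound).** *Under Assumptions 1–4,*

$$\mathcal R\ge\mathcal R_0\,\Psi(\tau)\,e^{-o(1+\tau)},\qquad\Psi(\tau)=\min_{0\le u\le1/2}\frac{e^{-\tau u(1-u)}}{1-u}.\tag{9}$$

**Theorem 2 (exact error and phase transition).** *Under Assumptions 1–4, let $\tau\to\tau_0\in(0,\infty)$. Fix $u\in[0,1/2]$ with $u=0$ or $u<\liminf M/B$. If $\delta\to0$ slowly enough, Algorithm 1 has worst-case error at most*

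$$(1+o(1))\,\mathcal R_0\,\frac{e^{-\tau_0u(1-u)}}{1-u}.\tag{10}$$

*Consequently:*

*(a) If $M\ge B/2$, then $\mathcal R/\mathcal R_0\to\Psi(\tau_0)$.*

*(b) If $\liminf M/B>0$, then $\mathcal R/\mathcal R_0\to1$ if and only if $\tau_0\le1$.*

**Theorem 3 (one antenna).** *Under Assumptions 1–4, let $M=1$ and $L=\lambda$, so that $F$ is an isotropic quadratic. Suppose that $B$ and $\tau$ are $N^{o(1)}$ and that $\tau/\log(B\log N)\to\infty$. Then*

$$\mathcal R=\mathcal R_0\,e^{-(1/4+o(1))\tau}.\tag{11}$$

*Proof.* The three theorems are proved in the Appendix. □

**Remark 1.** *The logarithm of the ratio in (9) is convex in $u$, with slope $1-\tau$ at zero. The optimal pilot fraction is therefore $u^*=0$ for $\tau\le1$, and*

$$u^*=\tfrac14\big(3-\sqrt{1+8/\tau}\big)\quad\text{for }\tau>1.$$

*Pilots cost the analog layer a fraction $u$ of its symbols, while the digital layer shrinks the residual energy by $e^{-\tau u(1-u)}$.*

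**Remark 2.** *In the setting of Theorem 2(a), second-order information cannot improve even the leading constant. The lower bound lets each client use its entire loss function, whereas Algorithm 1 uses only gradients.*

**Remark 3.** *The uncoded benchmark improves with $N$, but the exponent in (11) is $TB\log N/(4N)$. At high accuracy, the gain from superposition is limited by the coherence length, and additional clients slow convergence.*

## Numerical results

The table evaluates the limiting formulas and is not a simulation. Its last row is $\min_{0\le s<1}e^{-s\tau/4}/(1-s)$, the factor obtained by giving the digital and analog layers separate blocks.

| $\tau$ | 1 | 2 | 4 | 10 | 20 |
|---|---|---|---|---|---|
| Pilot fraction $u^*$ | 0 | 0.191 | 0.317 | 0.415 | 0.454 |
| Optimal factor $\Psi(\tau)$ | 1 | 0.907 | 0.616 | 0.151 | 0.013 |
| Time sharing | 1 | 1 | 1 | 0.558 | 0.092 |

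Time sharing gains nothing until $\tau=4$, so the superposition in Algorithm 1 matters.

## Conclusion

Under Assumptions 1–4 and Gaussian fading, we found the asymptotic minimax error of OTA federated meta-learning for $M\ge B/2$. The uncoded benchmark stops being optimal at $N/(B\log N)$ rounds, and a Hessian-free hybrid scheme is optimal for every fixed $\tau$. For a single antenna and fixed $\tau>1$, our bounds do not match. Non-Gaussian fading and peak power constraints are not covered. The results concern communication, and we do not claim that the covering quantizer is computationally efficient.

## References

Cohen, M. B.; Lee, Y. T.; Musco, C.; Musco, C.; Peng, R.; and Sidford, A. 2015. Uniform sampling for matrix approximation. In *Proc. ITCS*.

Dahl, M.; Chen, Z.; and Larsson, E. G. 2026. A unified framework for unbiased non-coherent over-the-air computation. *arXiv:2605.28453*.

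Davidson, K. R.; and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. In *Proc. AISTATS*.

Finn, C.; Abbeel, P.; and Levine, S. 2017. Model-agnostic meta-learning for fast adaptation of deep networks. In *Proc. ICML*.

Gastpar, M. 2008. Uncoded transmission is exactly optimal for a simple Gaussian "sensor" network. *IEEE Trans. Inf. Theory*, 54(11).

Gohari, A.; and Kramer, G. 2020. Dependence balance and capacity bounds for multiterminal communication and wiretap channels. *arXiv:2009.14814*.

Guo, D.; Shamai, S.; and Verdú, S. 2005. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51(4).

Guo, D.; Wu, Y.; Shamai, S.; and Verdú, S. 2011. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 57(4).

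Hekstra, A. P.; and Willems, F. M. J. 1989. Dependence balance bounds for single-output two-way channels. *IEEE Trans. Inf. Theory*, 35(1).

Jha, S. K. 2023. Fundamental limits of distributed optimization over multiple access channel. *arXiv:2310.03371*.

Jha, S. K.; Mayekar, P.; and Tyagi, H. 2021. Fundamental limits of over-the-air optimization: Are analog schemes optimal? *arXiv:2109.05222*.

Johnson, R.; and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *Proc. NeurIPS*.

Karbalayghareh, M.; Love, D. J.; and Brinton, C. G. 2026. Coherence-aware over-the-air distributed learning under heterogeneous link impairments. *arXiv:2603.08641*.

Lee, C.-Z.; Barnes, L. P.; and Özgür, A. 2021. Over-the-air statistical estimation. *arXiv:2103.04014*.

Li, Z.; Chen, Z.; and Yang, H. H. n.d. First-order personalized federated meta-learning via over-the-air computations.

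Mittal, U.; and Phamdo, N. 2002. Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications. *IEEE Trans. Inf. Theory*, 48(5).

Nazer, B.; and Gastpar, M. 2007. Computation over multiple-access channels. *IEEE Trans. Inf. Theory*, 53(10).

Rogers, C. A. 1963. Covering a sphere with spheres. *Mathematika*, 10(2).

Sery, T.; and Cohen, K. 2020. On analog gradient descent learning over multiple access fading channels. *IEEE Trans. Signal Process.*, 68.

Wen, H.; Michelusi, N.; Simeone, O.; Yang, Y.; and Xing, H. 2026. Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling. *arXiv:2609.08312*.

Zheng, L.; and Tse, D. N. C. 2002. Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel. *IEEE Trans. Inf. Theory*, 48(2).

Zhu, G.; Wang, Y.; and Huang, K. 2020. Broadband analog aggregation for low-latency federated edge learning. *IEEE Trans. Wireless Commun.*, 19(1).

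## Appendix

Implied constants may depend on the fixed parameters. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$.

### An inequality for estimating a sum

**Lemma 1.** *Let $X_1,\dots,X_k$ be independent $\mathcal N(0,I_d)$ vectors with sum $S$, and let $\Pi$ be any observation. Write $X_{-i}$ for all the vectors except $X_i$, and put $\mathcal I=\sum_iI(X_i;\Pi\mid X_{-i})$. If*

$$\mathcal I\le kd\eta/2\qquad\text{and}\qquad\mathcal I-I(X;\Pi)\le d\Lambda/2,$$

*then*

$$V:=\mathbb E\|S-\mathbb E[S\mid\Pi]\|^2\ge\frac{kd\,e^{-\eta}}{(2+\sqrt\Lambda)^2}.$$

*Proof.* Decreasing $\eta$ strengthens the claim, so assume $\mathcal I=kd\eta/2$. Let $Z_s=sX+W_s$, where $W$ is an independent standard Brownian motion. Let $\mathcal G_s$ be generated by $\Pi$ and the path of $Z$ up to time $s$. Define

$$A_i=X_i-\mathbb E[X_i\mid\mathcal G_s,X_{-i}],\qquad D_i=\mathbb E[X_i\mid\mathcal G_s,X_{-i}]-\mathbb E[X_i\mid\mathcal G_s].$$

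Put $r(s)=\sum_i\mathbb E\|A_i\|^2/(kd)$ and $v=V/(kd)$.

The I-MMSE identity (Guo, Shamai, and Verdú 2005) states that $\frac{d}{ds}I(X;Z_s\mid\Pi)$ is half the minimum mean squared error of $X$ given $(Z_s,\Pi)$. Subtract it from its unconditional version, integrate, and use $I(Z_s;\Pi)\uparrow I(X;\Pi)$. This gives

$$I(X;\Pi)=\frac12\int_0^\infty\Big(\frac{kd}{1+s}-\sum_i\mathbb E\|A_i+D_i\|^2\Big)ds.$$

The same formula applies to $X_i$ with observation $(\Pi,X_{-i})$. Since $A_i$ and $D_i$ are orthogonal,

$$\int_0^\infty\Big(\frac1{1+s}-r(s)\Big)ds=\eta,\qquad\int_0^\infty\sum_i\mathbb E\|D_i\|^2ds\le d\Lambda.\tag{12}$$

Let $\bar S=S-\mathbb E[S\mid\mathcal G_s]=\sum_i(A_i+D_i)$. The vector $\bar S-A_i$ is determined by $(\mathcal G_s,X_{-i})$, so $\mathbb E\langle A_i,\bar S\rangle=\mathbb E\|A_i\|^2$. Summing over $i$ and using $\mathbb E\|\bar S\|^2\le V$, we get

$$kd\,r(s)=\mathbb E\|\bar S\|^2-\mathbb E\Big\langle\sum_iD_i,\bar S\Big\rangle\le V+\Big(kV\sum_i\mathbb E\|D_i\|^2\Big)^{1/2}.$$

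Together with (12), this shows that $v>0$ and

$$\Lambda\ge\frac1v\int_0^\infty(r(s)-v)_+^2\,ds.\tag{13}$$

We compare $r$ with $r_*(s)=1/(e^\eta+s)$. By (12), $\int(r-r_*)=0$. Linearly combining the estimate at time $s$ with the fresh observation $(Z_{s+t}-Z_s)/t$ gives

$$r(s+t)\le\frac{r(s)}{1+t\,r(s)}.$$

The function $r_*$ satisfies this with equality. Hence $r-r_*$ is nonnegative up to some point and nonpositive afterwards. Since $(r_*-v)_+$ is nonincreasing, convexity gives

$$\int\big[(r-v)_+^2-(r_*-v)_+^2\big]\ge2\int(r_*-v)_+(r-r_*)\ge0.$$

Put $x=e^{-\eta}/v$. If $x\le4$, the lemma holds. Otherwise, evaluating (13) with $r_*$ yields

$$\Lambda\ge x-1/x-2\log x\ge(\sqrt x-2)^2.$$

The last inequality holds at $x=4$, and the difference of its two sides is increasing. Thus $x\le(2+\sqrt\Lambda)^2$. □

### The information budget of a coherence block

Let $\phi(u)=u(1-u)$ for $u\le1/2$, and let $\phi(u)=1/4$ otherwise. This function is concave and nondecreasing.

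**Lemma 2.** *Suppose Assumption 4 holds and each $f_n$ is determined by $X_n$, where the $X_n$ are i.i.d. $\mathcal N(0,I_d)$. Fix $\varepsilon\in(0,1/4)$, and put $k=\lceil\varepsilon N\rceil$ and $\omega=k/(N-k+1)$. Let $A$ be an independent, uniformly random set of $k$ clients.*

*For every protocol there are a number $\bar u\in[0,1]$ and an observation $\Pi$ with the following properties. It contains $A$, $(X_n)_{n\notin A}$, the shared randomness and all channel outputs. The vectors $(X_n)_{n\in A}$ satisfy the hypotheses of Lemma 1 with*

$$\eta=\tau\big(\phi(\bar u)+O(\varepsilon)+o(1)\big),\qquad\Lambda=\omega KMT\big(1-\bar u+c\sqrt\varepsilon\big),$$

*where $c>0$ depends only on $K$.*

*Proof.* **Step 1: Counting dimensions.** Let $x_n\in\mathbb R^B$ be the signal of client $n$ in a block. Write $\overline{\mathbb E}$ for expectation averaged over the blocks. For $n\in A$ and $s\ge0$, put

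$$\Sigma=I+\sum_{l\notin A}x_lx_l^\top,\qquad t_n=x_n^\top\Sigma^{-1}x_n,\qquad t_n(s)=x_n^\top(\Sigma+e^sI)^{-1}x_n.$$

Let $J$ be an independent uniform set of $N-k+1$ clients, and put $\Gamma=\sum_{n\in J}x_nx_n^\top$. The pair $(n,A^c)$ with $n$ uniform in $A$ has the same law as $(n,J\setminus\{n\})$ with $n$ uniform in $J$. The signals do not depend on $A$. Hence, for any nonnegative function of $(x_n,\Sigma)$,

$$\overline{\mathbb E}\sum_{n\in A}(\cdot)=\omega\,\overline{\mathbb E}\sum_{n\in J}(\cdot),\tag{14}$$

where $\Sigma$ means $I+\Gamma-x_nx_n^\top$ in every sum over $J$.

Define the nonincreasing function $u(s)$ and the number $\bar u$ by

$$u(s)=\frac{\#\{n\in J:t_n(s)>1/\varepsilon\}}{(1+\varepsilon)B},\qquad\bar u=\overline{\mathbb E}\,u(0).$$

The Sherman–Morrison formula gives $\sum_{n\in J}t_n/(1+t_n)\le B$, and

$$Bu(s)\le\sum_{n\in J}\frac{t_n(s)}{1+t_n(s)}=B-(1+e^s)\operatorname{tr}\big(\Gamma+(1+e^s)I\big)^{-1}.$$

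In particular $u(s)\le1$. By eigenvalue interlacing, for each $n\in J$,

$$e^s\operatorname{tr}(\Sigma+e^sI)^{-1}\le B(1-u(s))+1.\tag{15}$$

The clients counted by $u(0)$ contribute at least $Bu(0)$ to $\sum t_n/(1+t_n)$. For them we use $\min(t_n,\varepsilon)\le\varepsilon$. For the others we use $\min(t_n,\varepsilon)\le(1+\varepsilon)t_n/(1+t_n)$. This gives

$$\sum_{n\in J}\min(t_n,\varepsilon)\le B\big(1-u(0)+2\varepsilon\big).\tag{16}$$

Finally, consider the thresholds $\rho=\varepsilon2^{-i}$ for $0\le i<\lceil\varepsilon^{-2}\rceil$. The sum of $\rho\mathbf 1\{t>\rho\}$ over these thresholds is at most $4t/(1+t)$. We can therefore fix one of them for which

$$\rho\,\overline{\mathbb E}\,\#\{n\in J:t_n>\rho\}\le4\varepsilon^2B.\tag{17}$$

**Step 2: The observation.** We build $\Pi$ as a transcript. It begins with $A$, $(X_n)_{n\notin A}$ and the shared randomness, which are independent of the $k$ hidden vectors.

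In each block, let $\Sigma=CC^\top$ be the Cholesky factorization, and put $a_n=C^{-1}x_n$. The first $j$ rows of $C$ are determined by the transcript before $y_j$. Hence $a_{n,j}$ is determined by that transcript and $X_n$.

Call $n\in A$ *loud* at time $j$ if $\sum_{i\le j}a_{n,i}^2>\rho$, and *quiet* otherwise. A client becomes loud during the block exactly when $t_n>\rho$. Put

$$\tilde a_n=a_n+\sqrt{\rho/B}\,\zeta_n,$$

where the $\zeta_n\sim\mathcal N(0,I_B)$ are independent of everything else.

Just before $y_j$, each previously quiet client in $A$ appends a flag saying whether it is now loud. Each loud client then appends those of $\tilde a_{n,1},\dots,\tilde a_{n,j}$ that it has not yet appended. Then $y_j$ is appended. These *announcements* exist only in the analysis and do not affect the protocol.

The chain rule splits $\mathcal I$ into $\mathcal I_{\rm ann}+\mathcal I_{\rm air}$, the contributions of the announcements and of the outputs. Given the past and $X_n$, an announcement by client $n$ is independent of the other hidden vectors. It therefore contributes only to the $n$th summand of $\mathcal I$, and it contributes at least as much to $I(X;\Pi)$. Hence

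$$\mathcal I-I(X;\Pi)\le\mathcal I_{\rm air}.\tag{18}$$

We bound each conditional mutual information by the expected divergence from a reference law. That law may depend on the conditioning variables.

**Step 3: The announcements.** Give a positive flag the reference probability $1/(NB)$. The flags then cost at most $2$ per block, plus $\log(NB)$ per loud client.

For $\tilde a_n$, use the mixture $\sum_{l\ge0}2^{-l-1}\mathcal N(0,\Theta_l)$, where

$$\Theta_l=\frac1{\varepsilon B}\,C^{-1}(\Sigma+e^lI)C^{-\top}.$$

The leading $j\times j$ block of $\Theta_l$ is known before $y_j$. The successive conditional densities of the mixture are therefore valid references. For a client that becomes loud, their product is the full mixture density.

Let $s_n=\inf\{s\ge0:t_n(s)\le1/\varepsilon\}$, and keep only the component $l=\lceil s_n\rceil$. Then $a_n^\top\Theta_l^{-1}a_n\le B$ and $\Theta_l\succeq I/(\varepsilon B)$, so

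$$\tfrac12\tilde a_n^\top\Theta_l^{-1}\tilde a_n\le B+\tfrac12\|\zeta_n\|^2.$$

The log-ratio of the true density to the reference density is thus at most

$$\tfrac12\log\det(I+e^l\Sigma^{-1})+\tfrac B2\log\tfrac1{\varepsilon\rho}+B+(l+1)\log2.$$

Differentiating $\log\det(I+e^s\Sigma^{-1})$ in $s$ bounds this by

$$O_\varepsilon(B)+\frac12\int_0^{s_n}\big[e^s\operatorname{tr}(\Sigma+e^sI)^{-1}+2\big]ds.$$

By (15), the integral terms, summed over $J$, are at most

$$\frac12\int_0^\infty(1+\varepsilon)Bu(s)\big[B(1-u(s))+3\big]ds.$$

On $[0,\log N]$ we use $u(s)(1-u(s))\le\phi(u(0))$. For larger $s$ we use $(1+\varepsilon)Bu(s)\le e^{-s}\operatorname{tr}\Gamma$. Since $\overline{\mathbb E}\operatorname{tr}\Gamma\le NBP$ by (3), this tail contributes $O(B^2)$ on average.

By (17), there are $O_\varepsilon(B)$ loud clients on average. The flags and the $O_\varepsilon(B)$ terms therefore cost $O_\varepsilon(B^2+B\log N)=o(B^2\log N)$ per block. Applying (14) and Jensen's inequality, and summing over the $dT/B$ blocks, we get

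$$\mathcal I_{\rm ann}\le\tfrac12\,\omega\,dTB\log N\,\big[(1+\varepsilon)\phi(\bar u)+o(1)\big].\tag{19}$$

**Step 4: The outputs.** Condition on $A$, and fix $n\in A$ and a block. Let $C'$ be the Cholesky factor of $I+\sum_{l\ne n}x_lx_l^\top\succeq\Sigma$. Put $b=C'^{-1}x_n$ and $\tilde b=C'^{-1}C\tilde a_n$. The matrix inequality, applied to leading blocks, gives

$$\sum_{i\le j}b_i^2\le\sum_{i\le j}a_{n,i}^2,\qquad\|\tilde b-b\|^2\le\frac\rho B\|\zeta_n\|^2.\tag{20}$$

At each antenna, subtract $\sqrt K\sum_{l\ne n}x_l$ from the received block and apply $C'^{-1}$. Given the other clients' data and the transcript, this map is causal and invertible. Let $\mathcal F_j$ be generated by all the data, the shared randomness, all the vectors $\zeta$, and the outputs through time $j$. The transformed outputs are

$$z_j=h_nb_j+e_j,$$

where $e_j\sim\mathcal N(0,I_M)$ is independent of $(\mathcal F_{j-1},h_n)$. Indeed, given $h_n$, the outputs form a Gaussian linear regression on the other channel gains. Choosing regressors from past outputs does not change the posterior formulas, and the $e_j$ are the standardized prediction errors.

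Given $\mathcal F_j$, the entries of $h_n$ are independent Gaussians with variance $v_j=(1+\sum_{i\le j}b_i^2)^{-1}$. Our references will be products over the antennas. It thus suffices to bound the cost of one antenna, whose posterior mean we denote by $\hat h_j$.

*A martingale estimate.* Let $\bar t=\sum_{j\text{ quiet}}b_j^2$, so that $\bar t\le\min(t_n,\rho)$. Let $Y_j$ be the martingale $\hat h_j-\sqrt K$, frozen after the last quiet time. Quietness at time $j$ is $\mathcal F_{j-1}$-measurable. The increments of $Y$ are therefore conditionally Gaussian, with predictable variances $\Delta_j$. At quiet times,

$$\Delta_j=v_{j-1}v_jb_j^2\in[b_j^2/4,\,b_j^2],$$

and otherwise $\Delta_j=0$.

Put $Q=\mathbb E\sum_jY_{j-1}^2\Delta_j$. Expanding fourth powers gives $\mathbb EY_B^4\le6Q+3\rho\,\mathbb E\bar t$. Since $Y^2$ is a submartingale,

$$Q\le\mathbb E[Y_B^2\,\bar t\,]\le\big(\rho\,\mathbb E\bar t\;\mathbb EY_B^4\big)^{1/2}.$$

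These two inequalities imply

$$Q\le7\rho\,\mathbb E\bar t,\qquad\mathbb EY_B^4\le45\rho\,\mathbb E\bar t.\tag{21}$$

*Quiet times.* The predictive law is $\mathcal N(\hat h_{j-1}b_j,\,1+v_{j-1}b_j^2)$. Its divergence from the reference $\mathcal N(0,1)$ is at most $\frac12\hat h_{j-1}^2b_j^2+\frac14b_j^4$. By (21) and Minkowski's inequality, the expected total is at most

$$\Big[\tfrac12\big(\sqrt K+\sqrt{28\rho}\big)^2+\tfrac\rho4\Big]\mathbb E\bar t=\tfrac12\big(K+O(\sqrt\varepsilon)\big)\mathbb E\bar t.$$

*Loud times.* From the first loud time on, use as references the predictive laws of the model $z_j=h'\tilde b_j+e_j$, where $h'$ is a fresh draw from the fading law. These depend only on the other clients' data and the transcript.

Condition on the history just before the first loud output. By the chain rule, the total cost is the divergence between the two laws of the remaining outputs. Adjoining the channel gain can only increase this divergence. Per antenna, it is therefore at most the divergence of the current posterior of the gain $h$ from its prior, plus the conditional mean of $\frac12h^2\|\tilde b-b\|^2$. The first term is at most $\frac12(Y_B^2+\rho)$.

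Using (20) and the independence of $\zeta_n$ from the protocol, the expected cost is

$$O(1)\,\mathbb E\big[(Y_B^2+\rho)\mathbf 1\{t_n>\rho\}\big]\le O(\varepsilon)\,\mathbb E\bar t+O(\rho/\varepsilon)\Pr(t_n>\rho).$$

The inequality uses $Y_B^2\le\varepsilon Y_B^4/(2\rho)+\rho/(2\varepsilon)$ and (21).

We now sum over antennas, clients and blocks. By (14), (16) and (17),

$$\mathcal I_{\rm air}\le\tfrac d2\,\omega KMT\big(1-\bar u+c\sqrt\varepsilon\big).\tag{22}$$

With (18), this gives the stated $\Lambda$. The contribution of (22) to $2\mathcal I/(kd)$ is $O(MT/N)=o(\tau)$. Hence (19) gives the stated $\eta$. □

### Proof of Theorem 1

Choose $a>0$ with $a(1-\alpha a)^2=\lambda$, and fix $\varepsilon\in(0,1/4)$. With the $X_n$ as in Lemma 2, take

$$f_n(w)=\frac a2\|w-sX_n\|^2,\qquad s^2=\frac{\sigma^2}{(1+\varepsilon)\lambda^2d}.$$

Then $F_n(w)=\frac\lambda2\|w-sX_n\|^2$ and $w^*=\frac sN\sum_nX_n$. By chi-square tail bounds, Assumptions 1–3 hold for large $N$ except with probability $(N+1)e^{-\varepsilon^2d/8}$.

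We may assume $\|\hat w\|\le R$, since projection does not increase the error on admissible losses. By Cauchy–Schwarz, the exceptional event contributes $O(\sqrt N e^{-\varepsilon^2d/16})$ to the average error. This is $o(\mathcal R_0e^{-c'\tau})$ for every constant $c'$, because $\tau+\log N=o(d)$.

The output $\hat w$ and the vectors outside $A$ are functions of $\Pi$. Moreover, $\Lambda\to\infty$ in Lemma 2. Lemmas 1 and 2 thus bound the average error from below by

$$\frac{s^2}{N^2}\cdot\frac{kd\,e^{-\eta}}{(2+\sqrt\Lambda)^2}\ge\big(1-O(\varepsilon)-o(1)\big)\,\mathcal R_0\,\frac{e^{-\tau(\phi(\bar u)+O(\varepsilon)+o(1))}}{1-\bar u+c\sqrt\varepsilon}.$$

Replacing $\bar u$ by $\min(\bar u,1/2)$ does not increase the right side. The denominator is then at most $(1-\bar u)(1+2c\sqrt\varepsilon)$. All estimates are uniform over protocols. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (9). □

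### Proof of Theorem 2

Fix a small $\delta$. Call a quantity *negligible* if it is smaller than every inverse power of $N$.

The analog rounds and the pilots respect (3). A hybrid data symbol has expected total energy at most $NP/2+O(\log N)$, so it does too.

**Decoding.** Suppose $u>0$. In the last $M-1$ antenna coordinates, let $\hat H$ be the posterior mean of the scheduled clients' channel matrix given the pilots. Its entries are i.i.d. centered Gaussians with variance tending to one. The estimation errors are independent of $\hat H$ and have variance at most $1/(NP)$.

A standard Gaussian $p\times m$ matrix has least singular value at least $\sqrt p-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001). Here $\limsup m/M<1$ and $M\to\infty$. Hence, for some $c_0>0$, the least singular value of $\hat H$ is at least $c_0\sqrt M$ with probability $1-o(1)$. The server accepts a block in that case, and it stops after $\lfloor(1-3\delta)dT/B\rfloor$ accepted blocks. By Hoeffding's inequality, it runs out of time with negligible probability.

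By concentration on the sphere, every analog symbol has square $O(\log^3N/N)$, except with negligible probability. On that event, apply the pseudoinverse of $\hat H$ to a received vector in an accepted block. Each coordinate of the result is the sum of three terms:

- the desired digital symbol;
- that client's own analog symbol;
- a conditionally centered Gaussian of variance $O(\log^3N/M)$, which collects the estimation error, the unscheduled clients and the noise.

The digital spacing is $\log^3N/\sqrt M$, and there are polynomially many symbols. Rounding therefore recovers all of them, except with negligible probability.

**Rate.** The digital alphabet has at least $N^{1/2-o(1)}$ points. Each client is scheduled in $(1-3\delta-o(1))\,udT/N$ accepted blocks, and this number tends to infinity because $d\gg B\log N$. Each client thus delivers at least

$$(1-3\delta-o(1))\,\tfrac d2\,\tau u(1-u)$$

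nats. The unit ball can be covered by $O(d^{5/2}r^{-d})$ balls of radius $r<1$ (Rogers 1963). Describing $q_n$ therefore takes $d\eta/2+O(\log N)$ nats, which fits for large $N$.

**The analog estimate.** In the first antenna coordinate, cancel the true digital symbols using the least-squares pilot estimates. A symbol carrying entry $i$ then equals $\kappa\sqrt{KM}\sum_n(Ur_n)_i$ plus centered noise of variance

$$\kappa^2\sum_n(Ur_n)_i^2+O(1).$$

Acceptance depends only on the other antenna coordinates, so these noises remain independent across accepted blocks. Each entry occurs in at least $T'=(1-3\delta)(1-u)T-2$ distinct accepted blocks.

Let $e=\hat g-\frac1N\sum_ng_n(\bar w)$. Clipping makes the contribution of decoding failures negligible. Therefore

$$\mathbb E\|e\|^2\le\frac{\sum_n\mathbb E\|r_n\|^2+O(N/\log N)}{KMN^2T'}.\tag{23}$$

This also holds for $u=0$, where no decoding is needed.

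**Optimization.** Assumptions 1 and 2 give

$$\|w-\beta\nabla F(w)-w^*\|\le\sqrt{1-2\beta\lambda+\beta^2L^2}\,\|w-w^*\|\le\big(1-(1-\delta)\beta\lambda\big)\|w-w^*\|.$$

Let $D_t=(\mathbb E\|w^t-w^*\|^2)^{1/2}$, and let $\epsilon_t$ be the root mean squared error of the gradient estimate at step $t$. Minkowski's inequality gives

$$D_{t+1}\le\big(1-(1-\delta)\beta\lambda\big)D_t+\beta\epsilon_t.\tag{24}$$

Since $T_1/\log N\to\infty$, the initial error of each gradient phase becomes negligible.

In the first phase, (6) gives $\epsilon_t=O((NM)^{-1/2})$. Hence $\mathbb E\|\bar w-w^*\|^2=O(1/(NM))$. Assumption 3, (7) and (23) then yield

$$\mathbb E\|e\|^2\le(1+o(1))\frac{\sigma^2e^{-\eta}}{KMNT'}.$$

In the last phase, the transmitted differences have norm at most $L\|w^t-\bar w\|+2N^{-2}$. By (6),

$$\epsilon_t\le(\mathbb E\|e\|^2)^{1/2}+O\Big(\frac{D_t}{\sqrt{NM}}\Big)+O\Big(\frac1{N\sqrt M}\Big).$$

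The middle term is absorbed into the contraction in (24). The last term is $o(\sqrt{\mathcal R_0})$, because $T=o(N)$. Thus

$$\mathbb E\|\hat w-w^*\|^2\le\frac{(1+o(1))\,\mathcal R_0\,e^{-\eta}}{(1-\delta)^2(1-3\delta)(1-u)}.$$

Letting $\delta\to0$ slowly proves (10).

Part (a) follows from Theorem 1, since $u^*<1/2$. For part (b), when $\tau_0\le1$ we take $u=0$ and apply Theorem 1. When $\tau_0>1$, every sufficiently small $u>0$ makes the factor in (10) less than one. □

### Proof of Theorem 3

Theorem 1 and the bound $\Psi(\tau)\ge e^{-\tau/4}$ give the lower bound.

When $L=\lambda$, Assumptions 1 and 2 imply $\|\nabla F(w)-\lambda(w-w^*)\|^2\le0$. Hence $w^*=-\nabla F(0)/\lambda$, and it suffices to average the vectors $g_n(0)$.

**Quantization.** Fix a small $\delta$, and put $m=\lfloor B/2\rfloor$ and $\Delta=\tau\log N$. Then $\log\Delta=o(\min(\tau,\log N))$. Choose an integer $Q$ with

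$$\log B\ll\log Q\ll\min(\tau,\log N),$$

and put $k=\lfloor(1-3\delta)\tau/(8\log Q)\rfloor$.

After a shared random rotation, all entries of all the $g_n(0)$ have magnitude at most $G\Delta/\sqrt d$, except with probability $2Nde^{-\Delta^2/2}$. A client for which this fails uses the zero vector instead. Each entry is quantized uniformly to $k$ digits in base $Q$. The residuals satisfy

$$\|r_n\|^2\le4G^2\Delta^2Q^{-2k}=e^{-(1-3\delta-o(1))\tau/4}.\tag{25}$$

Pack $p$ digits into one integer in base $mQ$, where $p$ is the largest integer with

$$(mQ)^p\le\frac{\sqrt{NP/m}}{\Delta\log N}.$$

Then $p\log Q=(\frac12-o(1))\log N$. Adding at most $m$ such integers causes no carries. Each client groups its integers into packets of length $B-m$.

**Exact addition.** Process the packet indices one at a time. In each block, up to $m$ clients that have not yet delivered the current packet send orthogonal pilots of energy $NP$. The server feeds back the posterior means $\hat h_n$. Each scheduled client with $|\hat h_n|\ge1/\log N$ sends its integers multiplied by $\Delta/\hat h_n$.

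The total energy per symbol is at most $NP$. Given the pilots, the output is $\Delta$ times the sum of the integers, plus centered Gaussian noise of variance at most $2$. Rounding therefore fails with probability at most $2e^{-\Delta^2/16}$.

Each scheduled client passes the threshold independently with probability $1-o(1)$. By Hoeffding's inequality, fewer than $m$ clients remain after $(1+\delta/2)N/m$ blocks, except with probability $e^{-\Omega(\delta^2N)}$. A further $\lceil\Delta^2\rceil=o(N/m)$ blocks serve them, except with probability $me^{-\Delta^2}$.

We therefore allot $(1+\delta)N/m$ blocks to each packet index. The number of packets tends to infinity, so the total number of symbols is

$$(1+\delta+o(1))\,\frac{dk}{p(B-m)}\cdot\frac Nm\cdot B\le(1-\delta)\,dT.$$

The server now knows the exact sum of the quantized vectors.

**The residuals.** The remaining $\lfloor\delta T\rfloor$ rounds carry the residuals in analog form, scaled to power $P$ using the bound (25). As in (6), the resulting mean squared error is

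$$O\Big(\frac{e^{-(1-3\delta-o(1))\tau/4}}{\delta NT}\Big).$$

All failure events together have probability at most $N^{O(1)}e^{-\Delta^2/16}$. After the output is projected onto the ball of radius $R$, they contribute $o(\mathcal R_0e^{-\tau})$. So does the finite-difference error in (5). Letting $\delta\to0$ proves (11). □
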